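\documentclass[12pt, letterpaper]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defin}{Definition}
\newtheorem{exm}{Example}
\newtheorem{ax}{Axiom}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\BU}{\mathrm{BU}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{\textsc{The Structure of Approximate Conditional Probability Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the complete updating rules that satisfy the chain rule of a Conditional Probability System (CPS) up to an additive error $\delta>0$. On a finite state space, every such rule is within $C\delta$, in total variation after every event, of a rule that minimizes a divergence agreeing with relative entropy up to a relative error $C\delta$. A converse also holds. The constant $C$ is large, but it depends neither on the number of states nor on how unlikely the events are. An equivalent description is Hypothesis Testing with an almost additive maximal likelihood. Ordered Surprises cannot take the place of these models. With $n\ge4$ states, the worst-case distance to a CPS has order $\min\{1,\delta\log n\}$, and for fixed $\delta$ a close approximation can require exponentially many priors. On an arbitrary algebra with finitely additive beliefs, the characterization holds with an ordered hierarchy of Hypothesis Testing models.

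\vspace{5mm}
\noindent\textbf{JEL-Classifications:} D01, D80, D81, D83.
\end{abstract}

\newpage

\section{Introduction}

The usual argument for Bayes' rule is that any other way of revising beliefs is dynamically inconsistent. \citet{DKT22} (henceforth, DKT) carry this argument to events of probability zero. For an expected utility maximizer who believes what she is told, their axiom of Conditional Consistency says that beliefs form a Conditional Probability System (CPS) in the sense of \citet{Myerson}. A CPS, in turn, is a hierarchy of Ordered Surprises (OS): the decision maker (DM) holds a list of priors and conditions the first one that allows the observed event. DKT show that OS is a special case of the Hypothesis Testing (HT) model of \citet{Ortoleva}, and they look for a one-parameter non-Bayesian extension of the theory. Their candidate, $\epsilon$-OS, modifies the representation. We relax the axiom and ask which representation follows.

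Call a complete updating rule a \emph{$\delta$-CPS} if
\[
|P(G|E)-P(G|F)P(F|E)|\le\delta\qquad\text{whenever }G\subseteq F\subseteq E.
\]
When utilities lie in $[0,1]$, the least such $\delta$ is, within a factor of two, the most the DM can expect to lose by leaving a choice to a later self who has learned one further event. The condition says nothing directly about how $P(\cdot|F)$ relates to $P(\cdot|E)$ when $P(F|E)\le\delta$. Every unlikely event therefore raises the difficulty that null events raise for Bayes' rule.

One might expect a $\delta$-CPS to be close to a CPS. To see why it need not be, suppose that one of a machine's $k$ components has failed. With probability $\frac12$ the cause is a design flaw, which is equally likely to strike any component. Otherwise the cause is one of $k$ equally likely faults, each specific to one component. The DM slightly underreacts to evidence: she weighs each of the $k+1$ explanations by its prior times its likelihood raised to the power $1-\delta$. Her beliefs form a $\delta$-CPS for every $k$. Yet whichever component turns out to have failed, her belief in the design flaw moves from $\frac12$ to $k^\delta/(1+k^\delta)$, which tends to one as $k$ grows. No CPS comes close to this behavior.

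Our main result (Theorem~\ref{thm:main}) describes all such rules on a finite state space. Call a rule \textbf{$\eta$-entropic} if each posterior minimizes one fixed function whose curvature lies between $1-\eta$ times and one times that of relative entropy. Every $\eta$-entropic rule is an $\eta$-CPS. Conversely, for $\delta>0$, every $\delta$-CPS is uniformly within $C\delta$ of an $\eta$-entropic rule with $\eta\le C\delta$, where $C$ is a universal constant. The axiom compares only three events at a time and mentions no optimization. It nevertheless forces all posteriors, including those after null events, to be close to the minimizers of a single convex function.

The same rules have a second description (Theorem~\ref{thm:ht}). Up to errors of order $\delta$, they are the HT rules in which explaining the two parts of an event separately raises the total likelihood by a fraction of order at most $\delta$. The inclusion of CPS in HT is therefore robust. The equivalence of CPS and OS is not: with $n\ge4$ states, the worst-case distance from a $\delta$-CPS to an OS rule has order $\min\{1,\delta\log n\}$ (Theorem~\ref{thm:log}). Nor can a short list of priors repair the failure, however the DM selects among them. For fixed $\delta$ and a small fixed tolerance, the number of priors required can be exponential in $n$, and averages of CPSs fail as well (Theorem~\ref{thm:priors}).

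Section~\ref{sec:pref} restates the characterization for expected utility preferences with a common risk attitude. Section~\ref{sec:general} extends it to finitely additive beliefs on arbitrary algebras. There the surprises are again ordered, but each order carries an HT model in place of a single prior.

\subsection{Related Literature}

Conditional probability systems and their ordered representations go back to \citet{Renyi}; see \citet{Krauss} for general algebras. The chain rule is also the choice axiom of \citet{Luce}, a connection developed by \citet{Canon} and \citet{YB}. If events are read as menus, our results describe the stochastic choice rules that almost satisfy the choice axiom.

The closest representation theorem is that of \citet{DKT23}. They show that, under expected utility and consequentialism, Ortoleva's Dynamic Coherence is equivalent to minimizing some strictly convex distance from the prior, and hence that such \emph{inertial} updating is equivalent to HT. Dynamic Coherence holds whenever each $P(\cdot|E)$ has support $E$, so \emph{every} updating rule is a limit of inertial rules. The content of our theorem is the bound on the distance function, which is strong enough to give a converse. \citet{Csiszar} and \citet{DKT25} derive particular divergences from exact axioms on richer kinds of information. \citet{Fosgerau} use generalized entropies to represent discrete choice.

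\citet{CE} show, for risk, uncertainty and time, that behavior which almost satisfies an axiom is near the corresponding exact model. For updating, Theorem~\ref{thm:log} shows that this principle fails uniformly in the state space, and Theorem~\ref{thm:main} identifies the larger model for which it holds.

The mathematics has precedents in functional analysis. \citet{KR} prove that a set function which is additive up to a uniformly bounded error is close to an additive one. The error in the set function we construct is instead proportional to the size of the set, and entropy is the classical obstruction in problems of that kind \citep{Ribe}. The form of our answer was suggested by \citet{Kalton}, who approximates quasi-linear functionals by differences of generalized entropies. \citet{KMS} compare set functions with measures when one power of the function is subadditive and another is superadditive; Steps 3 and 4 of our main proof give a two-sided result of this type. Step 2 adapts the merging argument of the Aoki--Rolewicz theorem, and Step 6 is an entropic version of Ilmanen's insertion lemma (see \citealp{FZ}). We prove everything we need from these ideas.

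\section{Model}

\subsection{Setup}

Until Section~\ref{sec:general}, $S$ is a finite set of $n$ states. Let $\Sigma$ be the collection of its nonempty subsets, and let $\Delta(E)$ be the set of distributions that give $E$ probability one. A \textbf{rule} $P$ assigns a belief $P(\cdot|E)\in\Delta(E)$ to every $E\in\Sigma$. In the terminology of DKT, all our rules are complete and concentrated. We write $\BU(\mu,E)$ for the Bayesian update of $\mu$ when $\mu(E)>0$, and $\KL(q\|p)=\sum_s q(s)\log(q(s)/p(s))$ for relative entropy. Logarithms are natural.

The distance between two rules is their largest disagreement after any event:
\[
d(P,Q)=\sup_{E\in\Sigma}\ \sup_{A\subseteq E}|P(A|E)-Q(A|E)|.
\]
Null events count as much as any others. We say that $P$ is \emph{within} $\tau$ of $Q$ if $d(P,Q)\le\tau$.

\begin{defin}
A rule $P$ is a \textbf{$\delta$-CPS} if, for all $G\subseteq F\subseteq E$ with $F\neq\varnothing$,
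\begin{equation}\label{eq:cps}
|P(G|E)-P(G|F)P(F|E)|\le\delta .
\end{equation}
A \textbf{CPS} is a $0$-CPS.
\end{defin}

An $\epsilon$-OS rule is given by priors $\mu_0,\dots,\mu_K$ and sets $P(\cdot|E)=\BU(\mu_k,E)$ for the first $k$ with $\mu_k(E)>\epsilon$. The case $\epsilon=0$ is OS, which coincides with CPS by Theorem 1 of DKT. A small positive threshold does not make the inconsistency small.

\begin{exm}
Let $S=\{o,a,b,c\}$ and $0<\epsilon<\frac23$. Let $\mu_0$ give probability $\epsilon/2$ to each of $a,b,c$, and follow it by the point masses on $a,b,c,o$. The $\epsilon$-OS rule gives $b$ probability $\frac13$ after $\{a,b,c\}$ and probability $0$ after $\{a,b\}$. It is not a $\delta$-CPS for any $\delta<\frac13$.
\end{exm}

\subsection{Entropic Updating}

Let $H(q)=\sum_s q(s)\log q(s)$ denote \emph{negative} entropy.

\begin{defin}
Let $\eta\in[0,1)$. A function $\Phi:\Delta(S)\to\R$ is an \textbf{$\eta$-entropy} if
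\[
H-\Phi\qquad\text{and}\qquad\Phi-(1-\eta)H
\]
are both convex. A rule $Q$ is \textbf{$\eta$-entropic} if, for some $\eta$-entropy $\Phi$,
\[
Q(\cdot|E)=\argmin_{q\in\Delta(E)}\Phi(q)\qquad\text{for every }E\in\Sigma .
\]
\end{defin}

An $\eta$-entropy is continuous and strictly convex, so the minimizer exists and is unique.\footnote{A finite convex function on a simplex is upper semicontinuous \citep[Theorem 10.2]{Rockafellar}. Applying this to both functions in the definition gives continuity of $\Phi$.} When $\eta=0$, $\Phi$ equals $\KL(\cdot\|\mu)$ plus a constant for some full-support $\mu$, and $Q$ is Bayes' rule. The next proposition shows what remains of Bayes' rule when $\eta>0$.

\begin{prop}\label{prop:ent}
Let $Q$ be generated by an $\eta$-entropy $\Phi$. Put $V(E)=\exp(-\min_{\Delta(E)}\Phi)$ and $V(\varnothing)=0$. For every $E\in\Sigma$, the belief $p=Q(\cdot|E)$ has support $E$, and
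\begin{itemize}
\item[(i)] $(1-\eta)\KL(q\|p)\le\Phi(q)-\Phi(p)\le\KL(q\|p)$ for all $q\in\Delta(E)$;
\item[(ii)] $Q(A|E)\le V(A)/V(E)\le Q(A|E)^{1-\eta}$ for all $A\subseteq E$;
\item[(iii)] $|Q(G|F)-\BU(p,F)(G)|\le\eta\,\big(1+\log\frac1{p(F)}\big)$ for all $G\subseteq F\subseteq E$ with $F\ne\varnothing$.
\end{itemize}
Moreover, $Q$ is an $\eta$-CPS.
\end{prop}

By (i), the DM always moves to the belief closest to her current one, according to a distance that is almost relative entropy. By (iii), her departure from Bayes' rule grows at most linearly in the surprisal $\log(1/p(F))$ of the news. Condition \eqref{eq:cps} by itself gives only the exponentially larger bound $\delta/p(F)$.

\begin{exm}[Underreaction]\label{ex:under}
Fix a full-support prior $\mu$ and a partition of $S$ into explanations $T$. Write $\bar q$ for the distribution that $q$ induces on explanations, and let
\[
\Phi(q)=(1-\eta)\KL(q\|\mu)+\eta\,\KL(\bar q\|\bar\mu).
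\]
This is an $\eta$-entropy because entropy and conditional entropy are concave. The resulting rule is Bayesian within each explanation, and across explanations
\[
Q(T|E)\ \propto\ \mu(T)\,\mu(E|T)^{1-\eta}.
\]
This is a rule of \citet{Grether} or, in the language of choice, a nested logit. The machine in the introduction is a special case.
\end{exm}

Throughout the paper, $C=10^7$. We have not tried to optimize this constant.

\begin{theo}\label{thm:main}
Let $S$ be any finite set and let $\delta>0$.
\begin{itemize}
\item[(i)] Every $\delta$-CPS is within $C\delta$ of an $\eta$-entropic rule with $\eta\le C\delta$.
\item[(ii)] Every rule within $\tau$ of an $\eta$-entropic rule is an $(\eta+3\tau)$-CPS.
\end{itemize}
\end{theo}

Thus, if $\delta(P)$ is the least $\delta$ for which $P$ satisfies \eqref{eq:cps}, every rule $P$ obeys
\[
\tfrac13\,\delta(P)\ \le\ \inf\{\eta+d(P,Q): Q\text{ is $\eta$-entropic}\}\ \le\ 2C\,\delta(P).
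\]
In particular, the linear dependence on $\delta$ cannot be improved. The case $\delta(P)=0$ is Myerson's theorem that the CPSs are the limits of full-support Bayesian rules.

The proof first places all events on one scale $v$, with $P(A|E)$ close to $v(A)/v(E)$. It then adapts the construction of ordered surprises. DKT pass from an event to its null states and repeat. We pass from an event to the small part of it on which the posterior disagrees with the scale, and repeat. The resulting hierarchy gives, for each $E$, a measure that is accurate on a logarithmic scale even for very unlikely subsets of $E$. These measures define an upper and a lower bound for $\Phi$ on each face $\Delta(E)$. We show that every lower bound lies below every upper bound, and we insert an $\eta$-entropy between them.

\subsection{Hypothesis Testing Model}

\begin{defin}\label{def:ht}
A rule $Q$ has an \textbf{HT representation} if there are hypotheses $\mu_0,\dots,\mu_K\in\Delta(S)$ and a second-order prior $\rho$ such that, for every $E\in\Sigma$, the maximal likelihood
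\[
W(E)=\max_k\rho(\mu_k)\mu_k(E)
\]
is positive and $Q(\cdot|E)=\BU(\mu_k,E)$ for a maximizing $k$. The representation is \textbf{$\eta$-additive} if
\begin{equation}\label{eq:add}
W(A)+W(B)\le(1+\eta)\,W(A\cup B)\qquad\text{for all disjoint }A,B.
\end{equation}
\end{defin}

This is Ortoleva's model with a threshold close to one, so that the DM tests her hypotheses after every informative event.\footnote{Ortoleva also requires a unique maximizer. The proof of Theorem~\ref{thm:ht} shows that in part (i) this can be arranged at the cost of an arbitrarily small increase in $\eta$.} The inequality $W(A\cup B)\le W(A)+W(B)$ always holds. Condition \eqref{eq:add} limits what the DM gains by fitting separate hypotheses to the two parts of an event.

\begin{theo}\label{thm:ht}
Let $S$ be any finite set.
\begin{itemize}
\item[(i)] Every $\eta$-entropic rule has an $\eta$-additive HT representation. Hence, for $\delta>0$, every $\delta$-CPS is within $C\delta$ of a rule with a $C\delta$-additive HT representation.
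\item[(ii)] Every rule with an $\eta$-additive HT representation is a $2\eta$-CPS.
\end{itemize}
\end{theo}

\subsection{Ordered Surprises}

We now ask whether a simpler model would do. The first candidate is OS itself.

\begin{theo}\label{thm:log}
Let $0<\delta<1$ and $n\ge4$.
\begin{itemize}
\item[(i)] Every $\delta$-CPS on $n$ states is within $C\delta(1+\log n)$ of a CPS.
\item[(ii)] Some $\delta$-CPS on $n$ states is at distance at least $\frac14\tanh\big(\frac\delta2\log\lfloor n/2\rfloor\big)$ from every CPS.
\end{itemize}
The worst-case distance is therefore $\min\{1,\delta\log n\}$, up to universal constant factors.
\end{theo}

For example, if a state is a history of $T$ binary observations, the worst-case distance has order $\min\{1,\delta T\}$.

Say that a rule \emph{uses at most $K$ priors} if there is a list of $K$ distributions such that each posterior is the Bayesian update of one of them. The method of selection is unrestricted, so this covers OS, $\epsilon$-OS, and HT with any threshold. Another candidate is an \emph{average of CPSs}, that is, a convex combination of CPSs with weights that do not depend on the event. In stochastic choice these are the random utility models (see \citealp{YB}).

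\begin{theo}\label{thm:priors}
Let $\delta>0$.
\begin{itemize}
\item[(i)] If $4C\delta\le\tau\le1$, every $\delta$-CPS on $n$ states is within $\tau$ of an HT rule with at most $2n^2\exp\big(2n\,e^{-\tau/(4C\delta)}\big)$ hypotheses.
\item[(ii)] If $\delta\le\tau\le\frac1{24}$ and $n\ge e^{400\tau/\delta}$, some $\delta$-CPS on $n$ states is at distance more than $\tau$ from every rule that uses fewer than $\exp\big(n\,e^{-300\tau/\delta}\big)$ priors. If $n$ is large enough given $\delta$ and $\tau$, this $\delta$-CPS can also be chosen at distance more than $\tau$ from every average of CPSs.
\end{itemize}
\end{theo}

The two bounds have the same form. Where both apply and $n$ is large, the worst case requires exponentially many priors, and the growth rate decays exponentially in the ratio of the tolerance $\tau$ to the inconsistency $\delta$.

\section{Almost Consistent Preferences}\label{sec:pref}

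Let $X$ be a finite set of prizes, and let acts be maps from $S$ to $\Delta(X)$. The act $f_Ah$ agrees with $f$ on $A$ and with $h$ elsewhere. Call $\{\succsim_E\}_{E\in\Sigma}$ an \emph{SEU family} if there are a rule $P$ and a nonconstant affine utility $u$ such that each $\succsim_E$ is represented by $\sum_su(f(s))P(s|E)$. These are the families that satisfy the Anscombe--Aumann axioms, Consequentialism and invariance of risk preferences (Axioms 1 and 2 of \citealp{DKT23}). Normalize $u(\overline x)=1$ and $u(\underline x)=0$ for a best prize $\overline x$ and a worst prize $\underline x$.

\begin{ax}[$\delta$-Conditional Consistency]
Let $\alpha=\delta/(1+\delta)$. For all nonempty $A\subseteq E$ and all acts $f,g,h$,
\[
f\succsim_Ag\quad\text{implies}\quad(1-\alpha)f_Ah+\alpha\overline x\ \succsim_E\ (1-\alpha)g_Ah+\alpha\underline x .
\]
\end{ax}

The DM may disagree with her later self, but a small chance of the best prize in place of the worst always compensates her. For an SEU family, the case $\delta=0$ is equivalent to Conditional Consistency.

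\begin{theo}\label{thm:pref}
If an SEU family satisfies $\delta$-Conditional Consistency with $\delta>0$, then there is an $\eta$-entropic rule $Q$ with $\eta\le C\delta$ such that
\begin{equation}\label{eq:util}
\Big|\sum_su(f(s))P(s|E)-\sum_su(f(s))Q(s|E)\Big|\le\tau\qquad\text{for all $f$ and $E$,}
\end{equation}
where $\tau=C\delta$. Conversely, if an SEU family satisfies \eqref{eq:util} for some $\tau$ and some $\eta$-entropic $Q$, then it satisfies $(2\eta+6\tau)$-Conditional Consistency.
\end{theo}

\section{General State Spaces}\label{sec:general}

On a finite state space, very small probabilities can stand in for zero, so Theorem~\ref{thm:main} needs no hierarchy. On a general state space the hierarchy returns. Let $\Sigma$ now be the nonempty members of an algebra of subsets of an arbitrary set $S$. A rule assigns to each $E\in\Sigma$ a finitely additive probability with $P(E|E)=1$. The distance $d$ and condition \eqref{eq:cps} are as before, with all events taken from the algebra.

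\begin{defin}
An \textbf{ordered HT representation} of $Q$ is a linearly ordered family $(\M_k)$ of nonempty sets of finite, finitely additive measures with the following property. Write $W_k(E)=\sup_{\nu\in\M_k}\nu(E)$. For every $E\in\Sigma$, there is a first index $k^*(E)$ at which $W_k(E)>0$, and
\[
Q(\cdot|E)=\nu(\cdot\cap E)/\nu(E)
\]
for some $\nu\in\M_{k^*(E)}$ attaining the supremum. The representation is \textbf{$\eta$-additive} if $W_k$ satisfies the inequality in \eqref{eq:add} whenever $A$ and $B$ are disjoint and $k=k^*(A\cup B)$.
\end{defin}

Each $\nu$ stands for a weighted hypothesis $\rho(\mu)\mu$. If every $\M_k$ has one element, this is OS.

\begin{theo}\label{thm:general}
On any algebra and for any $\delta>0$, every $\delta$-CPS is within $C\delta$ of a rule with a $C\delta$-additive ordered HT representation. Conversely, every rule with an $\eta$-additive ordered HT representation is a $2\eta$-CPS.
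\end{theo}

The theorem follows from the finite case by a limit argument, which is possible because $C$ does not depend on $n$.

Single priors would not suffice, however small $\delta$ is. Let $S$ be a disjoint union of finite blocks of growing size, each carrying the rule of Theorem~\ref{thm:log}(ii). After $E$, use the rule of the first block that $E$ meets. The result is a $\delta$-CPS at distance at least $\frac14$ from every CPS.

\section{Concluding Remarks}

Relaxing Conditional Consistency by $\delta$ determines a one-parameter extension of CPS, up to errors of order $\delta$. On finite state spaces it can be written either as entropic updating or as almost additive Hypothesis Testing. A small violation of the axiom justifies modeling the DM by Ordered Surprises when $\delta\log n$ is small, and in general only then.

Two limitations remain. Our constant is far too large for empirical use, and we do not know the best one. Also, the proof compares two events through their union, so it needs beliefs after every event. We have not treated rules defined only on the information sets of a game.

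\appendix

\section{Proofs}

We write $x=y\pm c$ for $|x-y|\le c$, and $x=ye^{\pm c}$ for $e^{-c}y\le x\le e^cy$. Two elementary facts are used repeatedly. For positive weights $w$ on a nonempty set $A$,
\begin{equation}\label{eq:gibbs}
\min_{q\in\Delta(A)}\sum_{s\in A}q(s)\log\frac{q(s)}{w(s)}=-\log\sum_{s\in A}w(s).
\end{equation}
For $x\in[0,1]$,
\begin{equation}\label{eq:power}
x^{1-\eta}\le(1-\eta)x+\eta\le x+\eta .
\end{equation}

\subsection{Proof of Proposition \ref{prop:ent}}

Let $q$ be uniform on $E$. Since $\Phi-(1-\eta)H$ is convex, as $t\downarrow0$,
\[
\Phi(p+t(q-p))-\Phi(p)\le(1-\eta)\big[H(p+t(q-p))-H(p)\big]+O(t).
\]
If $p$ vanished somewhere on $E$, the bracket divided by $t$ would tend to $-\infty$, contradicting minimality. So $p$ has support $E$.

Now take any $q\in\Delta(E)$. The functions $\varphi(t)=\Phi(p+t(q-p))$ and $\psi(t)=H(p+t(q-p))$ are defined on $[0,1]$ and for small negative $t$. The second is differentiable at $0$, with $\psi(1)-\psi(0)-\psi'(0)=\KL(q\|p)$. Minimality gives $\varphi'(0-)\le0\le\varphi'(0+)$. By convexity of $\varphi-(1-\eta)\psi$ and of $\psi-\varphi$,
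\begin{align*}
\varphi(1)-\varphi(0)-(1-\eta)[\psi(1)-\psi(0)]&\ge\varphi'(0+)-(1-\eta)\psi'(0)\ge-(1-\eta)\psi'(0),\\
\psi(1)-\psi(0)-[\varphi(1)-\varphi(0)]&\ge\psi'(0)-\varphi'(0-)\ge\psi'(0).
\end{align*}
This proves (i). Minimizing all three terms of (i) over $\Delta(A)$ and using \eqref{eq:gibbs} gives (ii).

Let $G\subseteq F\subseteq E$ with $F\ne\varnothing$. By (ii), both $x=Q(G|E)$ and $x=Q(G|F)Q(F|E)$ satisfy $x\le V(G)/V(E)\le x^{1-\eta}$. Hence each of these two numbers is at most the other raised to the power $1-\eta$. By \eqref{eq:power} they differ by at most $\eta$, so $Q$ is an $\eta$-CPS.

Finally, put $\sigma=\log(1/p(F))$ and write the two numbers as $ae^{-\sigma}\ge be^{-\sigma}$. Then $a$ and $b$ are $Q(G|F)$ and $\BU(p,F)(G)$ in some order, and
\[
a-\eta\sigma\le ae^{-\eta\sigma}\le b^{1-\eta}\le b+\eta .
\]
This proves (iii). \qed

\subsection{Proof of Theorem \ref{thm:main}}

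Part (ii) follows from Proposition~\ref{prop:ent}, since changing each probability in \eqref{eq:cps} by at most $\tau$ changes the left side by at most $3\tau$.

For part (i), let $P$ be a $\delta$-CPS. If $C\delta\ge1$, any full-support Bayesian rule will do. So assume $\delta<10^{-7}$, and put
\[
\gamma=112\,\delta,\qquad\beta=28\,\gamma,\qquad\theta=9\beta=28224\,\delta<0.003 .
\]

\textbf{Step 1.} (A common scale). \emph{There is $v:\Sigma\to(0,\infty)$ such that, with $v(\varnothing)=0$,}
\begin{equation}\label{eq:scale}
v(A)/v(E)=P(A|E)\pm\beta\qquad\text{for all }A\subseteq E\in\Sigma .
\end{equation}

For $E,F\in\Sigma$, define the odds $o(E,F)=P(E|E\cup F)/P(F|E\cup F)\in[0,\infty]$. The numerator and denominator cannot both vanish. Note that $o(F,E)=1/o(E,F)$, and that $o(A,E)=P(A|E)$ when $A\subseteq E$. We claim that
\begin{equation}\label{eq:odds}
o(E,G)=o(E,F)\,o(F,G)\pm\gamma\qquad\text{if }o(E,F)\le2\text{ and }o(F,G)\le2 .
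\end{equation}
Write $a=o(E,F)$, $b=o(F,G)$ and $Y=E\cup F\cup G$. Let $p_E,p_F,p_G$ be the probabilities of $E,F,G$ given $Y$. Applying \eqref{eq:cps} twice with middle event $E\cup F$ gives $p_E=ap_F\pm3\delta$. Likewise $p_F=bp_G\pm3\delta$, so $p_E=ab\,p_G\pm9\delta$. Hence $1\le p_E+p_F+p_G\le7p_G+12\delta$. Applying \eqref{eq:cps} with middle event $E\cup G$ gives $o(E,G)=p_E'/p_G'$, where $p_E'=p_E\pm\delta$ and $p_G'=p_G\pm\delta$. Since $p_G'\ge\frac18$ and $|p_E'-ab\,p_G'|\le14\delta$, \eqref{eq:odds} follows.

Every nonempty family $\A\subseteq\Sigma$ has a \emph{leader}: a member $R$ with $o(E,R)\le2$ for all $E\in\A$. To see this, say that $F$ beats $E$ if $o(E,F)\le1$. This relation is complete and reflexive. Let $R$ beat the largest number of members of $\A$. For each $E\in\A$, there is $F\in\A$ such that $R$ beats $F$ and $F$ beats $E$. Otherwise $E$ would beat everything that $R$ beats, and also itself, while $R$ would not beat $E$. Now \eqref{eq:odds} gives $o(E,R)\le1+\gamma$.

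Set $\A_0=\Sigma$. As long as $\A_k$ is nonempty, choose a leader $R_k$ of $\A_k$ and set $\A_{k+1}=\{E\in\A_k:o(E,R_k)<\frac12\}$. The process ends because $R_k\notin\A_{k+1}$. Define
\[
t_0=1,\qquad t_{k+1}=t_k\max\{\delta,o(R_{k+1},R_k)\},
\]
and $v(E)=t_k\,o(E,R_k)$ for $E\in\A_k\setminus\A_{k+1}$. We show by downward induction on $k$ that
\begin{equation}\label{eq:leader}
v(E)/t_k=o(E,R_k)\pm3\gamma\qquad\text{for all }E\in\A_k .
\end{equation}
This is immediate if $E\notin\A_{k+1}$. If $E\in\A_{k+1}$, then $t_{k+1}/t_k\le\frac12$, and the induction hypothesis and \eqref{eq:odds} give
\[
v(E)/t_k=o(E,R_{k+1})\,o(R_{k+1},R_k)\pm(\tfrac32\gamma+2\delta)=o(E,R_k)\pm3\gamma .
\]

Given nonempty $A\subseteq E$, let $k$ be the last index with $A,E\in\A_k$. By \eqref{eq:odds}, $o(A,R_k)=P(A|E)\,o(E,R_k)\pm\gamma$. At least one of $o(A,R_k)$ and $o(E,R_k)$ is at least $\frac12$, so $o(E,R_k)\ge\frac12-\gamma$, and $v(E)\ge t_k/4$ by \eqref{eq:leader}. Using \eqref{eq:leader} again, $|v(A)-P(A|E)v(E)|\le7\gamma t_k\le\beta v(E)$.

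\medskip
\textbf{Step 2.} (Partitions). \emph{For every partition $(A_i)$ of an event $A\in\Sigma$,}
\begin{equation}\label{eq:part}
\sum_iv(A_i)^{1-\theta}\ge e^{-\theta}v(A)^{1-\theta}
\qquad\text{and}\qquad
\sum_iv(A_i)^{1+\theta}\le e^{\theta}v(A)^{1+\theta}.
\end{equation}

By \eqref{eq:scale}, disjoint events $B,B'$ satisfy
\begin{equation}\label{eq:two}
v(B)+v(B')=(1\pm2\beta)\,v(B\cup B').
\end{equation}
Suppose two cells $B,B'$ have values within a factor of two of each other. Let $x,x'$ be their values divided by $v(B\cup B')$. Then $x,x'\le\frac23(1+2\beta)\le e^{-1/3}$, so
\[
x^{1-\theta}+(x')^{1-\theta}\ge e^{3\beta}(1-2\beta)\ge1,\qquad
x^{1+\theta}+(x')^{1+\theta}\le e^{-3\beta}(1+2\beta)\le1 .
\]
Merging these cells can only lower the first sum in \eqref{eq:part} and raise the second. After merging as long as possible, we may assume that the cells $A_0,\dots,A_m$ satisfy $v(A_{i+1})<v(A_i)/2$.

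Let $T_i=A_i\cup\dots\cup A_m$. By \eqref{eq:two}, $v(T_i)\le(v(A_i)+v(T_{i+1}))/(1-2\beta)$, and downward induction gives $v(T_i)\le3v(A_i)$. Summing \eqref{eq:two} over the pairs $A_i,T_{i+1}$ then gives $|\sum_iv(A_i)-v(A)|\le6\beta\sum_iv(A_i)$. So the numbers $x_i=v(A_i)/v(A)$ have sum $e^{\pm7\beta}$. Also $x_i\le1+\beta$, so $x_i^\theta\le e^\beta$. Therefore $\sum_ix_i^{1-\theta}\ge e^{-8\beta}$ and $\sum_ix_i^{1+\theta}\le e^{8\beta}$, which proves \eqref{eq:part}.

\medskip
\textbf{Step 3.} (The surprising part of an event). \emph{Each $E\in\Sigma$ has a possibly empty subset $E'$ with $v(E')\le v(E)/8$ such that, for all $A\subseteq E\setminus E'$,}
\begin{equation}\label{eq:good}
e^{-4\theta}\Big(\frac{v(A)}{v(E)}\Big)^{1+\theta}\le P(A|E)\le e^{4\theta}\Big(\frac{v(A)}{v(E)}\Big)^{1-\theta}.
\end{equation}

Write $x(A)=v(A)/v(E)$ for $A\subseteq E$, and note that $x(A)\le1+\beta\le e$. Take a maximal disjoint family of subsets of $E$ that violate the upper bound, and let $B^+$ be its union. By \eqref{eq:scale} and \eqref{eq:part},
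\[
x(B^+)+\beta\ge P(B^+|E)\ge e^{3\theta}x(B^+)^{1-\theta}\ge e^{2\theta}x(B^+).
\]
Hence $x(B^+)\le\beta/(2\theta)=\frac1{18}$ and $P(B^+|E)\le\frac1{18}+\beta$. Define $B^-$ in the same way for the lower bound. Then
\[
P(B^-|E)\le e^{-3\theta}x(B^-)^{1+\theta}\le e^{-2\theta}\big(P(B^-|E)+\beta\big),
\]
so $P(B^-|E)\le\frac1{18}$. The set $E'=B^+\cup B^-$ has $x(E')\le\frac19+2\beta\le\frac18$. By maximality, no subset of $E\setminus E'$ violates either bound.

\medskip
\textbf{Step 4.} (Ordered surprises within $E$). \emph{For each $E\in\Sigma$ there is a measure $m_E$ on $E$ such that, for all $A\subseteq E$,}
\begin{equation}\label{eq:m}
e^{-7\theta}v(A)^{1+\theta}v(E)^{-\theta}\le m_E(A)\le e^{7\theta}v(A)^{1-\theta}v(E)^{\theta}.
\end{equation}

Let $E_0=E$ and $E_{k+1}=(E_k)'$, stopping at the empty set. For $A\subseteq E$, put $A_k=A\cap(E_k\setminus E_{k+1})$ and
\[
m_E(A)=\sum_kv(E_k)\,P(A_k|E_k),
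\]
where the sum is over the nonempty $E_k$. Write $b_k=v(E_k)/v(E)$, $x_k=v(A_k)/v(E)$ and $x=v(A)/v(E)$. By \eqref{eq:good},
\begin{equation}\label{eq:layers}
e^{-4\theta}\sum_kb_k^{-\theta}x_k^{1+\theta}\le\frac{m_E(A)}{v(E)}\le e^{4\theta}\sum_kb_k^{\theta}x_k^{1-\theta}.
\end{equation}
Since $b_k\le8^{-k}$, we have $\sum_kb_k^r\le2$ for every $r\ge\frac13$. Let $\kappa=(1-\theta)/(1+\theta)$, so that $1-\kappa\le2\theta$. H\"older's inequality and \eqref{eq:part} give
\[
\sum_kb_k^\theta x_k^{1-\theta}
\le\Big(\sum_kx_k^{1+\theta}\Big)^{\kappa}\Big(\sum_kb_k^{(1+\theta)/2}\Big)^{1-\kappa}
\le e^\theta\,2^{2\theta}x^{1-\theta}\le e^{3\theta}x^{1-\theta}.
\]
They also give
\[
e^{-\theta}x^{1-\theta}\le\sum_kx_k^{1-\theta}
\le\Big(\sum_kb_k^{-\theta}x_k^{1+\theta}\Big)^{\kappa}\Big(\sum_kb_k^{(1-\theta)/2}\Big)^{1-\kappa},
\]
so that $\sum_kb_k^{-\theta}x_k^{1+\theta}\ge(e^{-\theta}2^{-2\theta})^{1/\kappa}x^{1+\theta}\ge e^{-3\theta}x^{1+\theta}$. Substituting both estimates in \eqref{eq:layers} proves \eqref{eq:m}. In particular, $m_E(s)>0$ for every $s\in E$.

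\medskip
\textbf{Step 5.} (Upper and lower bounds). Let $\lambda=3\theta$. On $\Delta(E)$ define
\begin{gather*}
J_E(q)=\sum_{s\in E}q(s)\log\frac{q(s)\,v(E)}{m_E(s)},\\
U_E=(1+\lambda)J_E-\log v(E),\qquad L_E=(1-\lambda)J_E-\log v(E)-48\theta .
\end{gather*}
By \eqref{eq:gibbs} and \eqref{eq:m}, $\min J_E=0\pm7\theta$. \emph{We claim that $L_F\le U_E$ on $\Delta(E\cap F)$ whenever $E\cap F\neq\varnothing$.}

Put $z=\sqrt{v(E)v(F)}$ and, for $s\in E\cap F$,
\[
\xi(s)=\Big(\frac{m_E(s)}{m_F(s)}\Big)^{1/(2\lambda)},\qquad\pi(s)=\frac{\sqrt{m_E(s)\,m_F(s)}}{z}.
\]
Expanding the definitions gives
\[
U_E(q)-L_F(q)=48\theta+2\lambda\sum_sq(s)\log\frac{q(s)}{\xi(s)\pi(s)} .
\]
Since $48\theta=2\lambda\cdot8$, it suffices by \eqref{eq:gibbs} to show that $\sum_s\xi(s)\pi(s)\le e^8$.

Let $A\subseteq E\cap F$ be nonempty and let $y=v(A)/z$. By \eqref{eq:m} and the Cauchy--Schwarz inequality,
\[
\frac{m_E(A)}{m_F(A)}\le e^{14\theta}y^{-2\theta},\qquad
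\pi(A)\le\frac{\sqrt{m_E(A)\,m_F(A)}}{z}\le e^{7\theta}y^{1-\theta}.
\]
Take $A=\{\xi\ge t\}$ with $t\ge1$, if this set is nonempty. Then $m_E(A)/m_F(A)\ge t^{6\theta}$, so the first inequality gives $y\le e^7t^{-3}$. The second then gives $\pi(\xi\ge t)\le e^7t^{-2}$. The total mass of $\pi$ is at most $\sqrt{m_E(E)m_F(F)}/z\le e^{7\theta}$. Therefore
\[
\sum_s\xi(s)\pi(s)=\int_0^\infty\pi(\xi\ge t)\,dt\le e^{7\theta}+e^7\le e^8 .
\]

\medskip
\textbf{Step 6.} (Insertion). \emph{There is $\Phi_0:\Delta(S)\to\R$ such that $\Phi_0-(1-\lambda)H$ and $(1+\lambda)H-\Phi_0$ are convex, and $L_E\le\Phi_0\le U_E$ on every $\Delta(E)$.}

Each $U_E-(1+\lambda)H$ is affine on $\Delta(E)$. Define the bounded function
\[
c(q)=\min_{E\supseteq\supp q}\big[U_E(q)-(1+\lambda)H(q)\big].
\]
It is concave, because an event that contains the support of a proper mixture contains the supports of its components. Let $\Psi$ be the convex envelope of $2\lambda H+c$:
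\[
\Psi(q)=\inf\Big\{\sum_i\alpha_i\big[2\lambda H(q_i)+c(q_i)\big]:\ q=\sum_i\alpha_iq_i\Big\},
\]
where the infimum is over finite convex combinations with positive weights. Set $\Phi_0=(1-\lambda)H+\Psi$. Then $\Phi_0-(1-\lambda)H$ is convex, and $\Phi_0\le(1+\lambda)H+c\le U_E$ on $\Delta(E)$.

If $q\in\Delta(F)$, then every $q_i$ in a decomposition of $q$ lies in $\Delta(F)$. By Step 5, $2\lambda H+c\ge L_F-(1-\lambda)H$ on $\Delta(F)$. The right side is affine, so it also bounds $\Psi$ from below there. Hence $\Phi_0\ge L_F$ on $\Delta(F)$.

It remains to show that $\Phi_0-(1+\lambda)H=\Psi-2\lambda H$ is concave. Call a finite family of functions $\sigma_i:S\to[0,1]$ with $\sum_i\sigma_i=1$ a signal. A signal decomposes every $q$, with weights $\alpha_i=\sum_s\sigma_i(s)q(s)$ and components $q_i=\sigma_iq/\alpha_i$; terms with $\alpha_i=0$ are omitted. Every decomposition of a given $q$ arises in this way, by setting $\sigma_i=\alpha_iq_i/q$ on the support of $q$. For a fixed signal,
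\[
\sum_i\alpha_iH(q_i)-H(q)=\sum_sq(s)\sum_i\sigma_i(s)\log\sigma_i(s)-\sum_i\alpha_i\log\alpha_i
\]
is concave in $q$. So is each $\alpha_ic(q_i)$, because it is the positively homogeneous extension of the concave function $c$, evaluated at $\sigma_iq$. Thus $\Psi-2\lambda H$ is an infimum of concave functions, and is concave.

\medskip
\textbf{Step 7.} (Conclusion). The function $\Phi=\Phi_0/(1+\lambda)$ is an $\eta$-entropy with $\eta=2\lambda/(1+\lambda)\le6\theta\le C\delta$. Let $Q$ and $V$ be as in Proposition~\ref{prop:ent}. By Steps 5 and 6, $\min_{\Delta(E)}\Phi_0=-\log v(E)\pm55\theta$. That is, $v(E)=V(E)^{1+\lambda}e^{\pm55\theta}$.

For nonempty $A\subseteq E$, let $y=V(A)/V(E)\in(0,1]$. Proposition~\ref{prop:ent}(ii) and \eqref{eq:power} give $Q(A|E)=y\pm6\theta$. Also $y^{1+\lambda}=y\pm3\theta$, and
\[
\big|v(A)/v(E)-y^{1+\lambda}\big|\le e^{110\theta}-1\le140\theta .
\]
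Together with \eqref{eq:scale}, these give $|P(A|E)-Q(A|E)|\le150\theta\le C\delta$. \qed

\subsection{Proof of Theorem \ref{thm:ht}}

(i) Take the hypotheses $Q(\cdot|Y)$, $Y\in\Sigma$, with weights proportional to $V(Y)$. By Proposition~\ref{prop:ent}(ii), $V$ is strictly increasing under inclusion and
\begin{equation}\label{eq:env}
V(Y)\,Q(E|Y)\le V(E\cap Y)\le V(E),
\end{equation}
with equality when $Y=E$. So $W$ is proportional to $V$, and these hypotheses represent $Q$. If $A$ and $B$ partition $E$, then Proposition~\ref{prop:ent}(ii) and \eqref{eq:power} give
\[
\frac{V(A)+V(B)}{V(E)}\le(1-\eta)+2\eta=1+\eta .
\]
The second assertion now follows from Theorem~\ref{thm:main}.

To remove ties, use the weights $V(Y)^{1-\zeta}$ with $\zeta>0$ small. For $Y\neq E$,
\[
V(Y)^{1-\zeta}Q(E|Y)\le V(E\cap Y)^{1-\zeta}\big(V(E\cap Y)/V(Y)\big)^\zeta<V(E)^{1-\zeta}.
\]
The same calculation as before shows that this representation is $(\eta+\zeta)$-additive.

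(ii) Let $\nu=\rho(\mu_k)\mu_k$ be the weighted hypothesis selected at $E$, and let $A\subseteq E$. Then $\nu(A)\le W(A)$, and by \eqref{eq:add},
\[
\nu(A)=W(E)-\nu(E\setminus A)\ge W(E)-W(E\setminus A)\ge W(A)-\eta W(E).
\]
So $Q(A|E)$ lies between $W(A)/W(E)-\eta$ and $W(A)/W(E)\le1$. For $G\subseteq F\subseteq E$, both $Q(G|E)$ and $Q(G|F)Q(F|E)$ therefore lie between $W(G)/W(E)-2\eta$ and $W(G)/W(E)$. \qed

\subsection{Proof of Theorem \ref{thm:log}}

(i) Let $Q$ be the rule given by Theorem~\ref{thm:main}, and define the measure $w(A)=\sum_{s\in A}V(\{s\})$. By Proposition~\ref{prop:ent}(ii),
\[
1\le\frac{w(A)}{V(A)}\le\sum_{s\in A}Q(s|A)^{1-\eta}\le n^\eta\qquad\text{for all }A\in\Sigma .
\]
Let $R$ be Bayesian updating of the prior proportional to $w$. For $A\subseteq E$,
\[
R(A|E)\ge n^{-\eta}\,V(A)/V(E)\ge n^{-\eta}Q(A|E)\ge Q(A|E)-\eta\log n .
\]
Applying this also to $E\setminus A$ gives $d(Q,R)\le\eta\log n$, and the claim follows.

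(ii) Let $k=\lfloor n/2\rfloor$, and choose distinct states $a_1,\dots,a_k,b_1,\dots,b_k$. Let $Q$ be the rule of Example~\ref{ex:under} with $\eta=\delta$ and a uniform prior, where $T=\{a_1,\dots,a_k\}$ is one explanation and all other explanations are singletons. By Proposition~\ref{prop:ent}, $Q$ is a $\delta$-CPS. With $E_i=\{a_i,b_i\}$ and $E=\bigcup_iE_i$,
\[
Q(T|E)=\frac12,\qquad Q(T|E_i)=\frac{k^\delta}{1+k^\delta}=\frac12+\frac12\tanh\Big(\frac\delta2\log k\Big).
\]
For a CPS $R$, the number $R(T|E)$ is a weighted average of the numbers $R(T|E_i)$. Hence $2d(Q,R)\ge\frac12\tanh(\frac\delta2\log k)$. \qed

\subsection{Proof of Theorem \ref{thm:priors}}

(i) Let $Q$ be the rule given by Theorem~\ref{thm:main}, and put $m=e^{\tau/(4C\delta)}\ge e$. Call $Y$ a \emph{cover} of $E$ if $E\subseteq Y$ and $Q(E|Y)\ge1/m$.

Form a random chain of $n$ events by starting from $Y_0=S$ and obtaining $Y_{t+1}$ from $Y_t$ by deleting a state drawn from $Q(\cdot|Y_t)$. Fix $E\in\Sigma$. As long as $Y_t$ contains $E$ and is not a cover, the next deleted state lies outside $E$ with probability at least $1-1/m$. Since $E$ covers itself, the chain includes a cover of $E$ with probability at least $(1-1/m)^n\ge e^{-2n/m}$. Now take $\lceil ne^{2n/m}\rceil$ independent chains. The probability that some event has no cover in any of them is at most $2^ne^{-n}<1$. So some family $\mathcal Y$ of at most $2n^2e^{2n/m}$ events includes a cover of every event.

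Use the hypotheses $Q(\cdot|Y)$, $Y\in\mathcal Y$, with weights proportional to $V(Y)$. Up to a constant factor, the maximal likelihood is $W(E)=\max_{Y\in\mathcal Y}V(Y)Q(E|Y)$. By \eqref{eq:env}, $W\le V$. If $Y$ covers $E$, Proposition~\ref{prop:ent}(ii) gives $V(Y)Q(E|Y)\ge V(E)Q(E|Y)^\eta$, so $W\ge m^{-\eta}V$. The resulting HT rule $R$ satisfies, for all $A\subseteq E$,
\[
R(A|E)\le\frac{W(A)}{W(E)}\le m^\eta\,\frac{V(A)}{V(E)}\le Q(A|E)+\eta+(m^\eta-1).
\]
Taking complements, $d(Q,R)\le\eta+m^\eta-1$. The distance from $R$ to the original rule is therefore at most $2C\delta+e^{\tau/4}-1\le\tau$.

\medskip
(ii) We place independent small tilts on exponentially many nearly disjoint events. Set
\[
\ell=\lceil e^{48\tau/\delta}\rceil,\qquad b=4\ell^2,\qquad k=\lfloor n/(2b)\rfloor,\qquad M=\lfloor e^{k/(6b)}\rfloor .
\]
Then $e^{96}\le b\le e^{100\tau/\delta}$, $n\ge b^4$ and $k\ge n/(3b)$.

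\textbf{Step 1.} (The rule). Form $kb$ disjoint pairs of states, and arrange them in $k$ groups of $b$ pairs. Form an event of size $2k$ by choosing one pair at random from each group. Two independent events of this kind share $k/b$ pairs on average. By Chernoff's bound, they share at least $2k/b$ pairs with probability at most $e^{-k/(3b)}$. A union bound yields such events $B_1,\dots,B_M$ with
\[
|B_i\cap B_j|\le4k/b=k/\ell^2\qquad\text{for }i\neq j .
\]
For each $j$, let $D_j\subset B_j$ consist of one state from each pair in $B_j$. These sets will be chosen in Step 3. Define
\[
a_j(E)=\frac\delta2\log^+\frac{\ell\,|E\cap B_j|}{\max\{|E|,2k\}},\qquad
w_E(s)=1+\sum_{j:\,s\in D_j}a_j(E)\quad(s\in E),
\]
where $\log^+=\max\{0,\log\}$. Let $P(\cdot|E)$ be proportional to $w_E$.

\textbf{Step 2.} ($P$ is a $\delta$-CPS). Call $j$ \emph{active} at $E$ if $a_j(E)>0$, that is, if $|E\cap B_j|>\max\{|E|,2k\}/\ell$. We first show that
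\begin{equation}\label{eq:active}
\sum_{j\text{ active at }E}|E\cap B_j|\le2|E|.
\end{equation}
Take any $r\le2\ell$ active indices. The pairwise overlaps of their sets total at most $r^2k/(2\ell^2)\le rk/\ell$, which is at most half the sum of the $r$ numbers $|E\cap B_j|$. By the Bonferroni inequality, that sum is at most $2|E|$. Each of its terms exceeds $|E|/\ell$, so $r<2\ell$. Thus fewer than $2\ell$ indices are active, and \eqref{eq:active} follows.

For nonempty $F\subseteq E$,
\[
\sum_{s\in F}|w_E(s)-w_F(s)|\le\sum_{j:\,F\cap B_j\neq\varnothing}|F\cap B_j|\,|a_j(E)-a_j(F)| .
\]
If $a_j(E)>a_j(F)$, then $j$ is active at $E$ and the difference is at most $\frac\delta2\log(|E\cap B_j|/|F\cap B_j|)$. By \eqref{eq:active} and $x\log(1/x)\le1/e$, these terms total at most $\delta|E|/e$. If $a_j(F)>a_j(E)$, then $j$ is active at $F$ and the difference is at most $\frac\delta2\log(|E|/|F|)$. These terms total at most $\delta|F|\log(|E|/|F|)\le\delta|E|/e$. The whole sum is therefore at most $\delta|E|\le\delta w_E(E)$. For $G\subseteq F$,
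\[
w_E(G)-P(G|F)\,w_E(F)=\sum_{s\in F}\big(w_E(s)-w_F(s)\big)\big(\mathbf 1_G(s)-P(G|F)\big).
\]
Taking absolute values and dividing by $w_E(E)$ gives \eqref{eq:cps}.

\textbf{Step 3.} (Few priors do not suffice). At $B_j$ only $j$ is active, and $a:=a_j(B_j)=\frac\delta2\log\ell\ge24\tau$. Put $g=a/(2+a)\ge8\tau$. Under $P(\cdot|B_j)$, each state of $D_j$ is more likely than its partner by $g/k$, and $P(D_j|B_j)\ge\frac12+4\tau$.

A \emph{guess} selects one state from each of the $kb$ pairs. It \emph{fits} $j$ if it selects at least $3k/4$ states of $D_j$. To each prior $\mu$, associate a guess that selects a $\mu$-most likely state from each pair. If $\BU(\mu,B_j)$ is within $\tau$ of $P(\cdot|B_j)$ in total variation, this guess fits $j$. Otherwise more than $k/4$ pairs would each contribute at least $g/k$ to the $L^1$ distance, and the total variation distance would exceed $g/8\ge\tau$.

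Choose the sets $D_j$ independently and uniformly at random. For a fixed guess, the events that it fits $j=1,\dots,M$ are independent, and by Hoeffding's inequality each has probability at most $e^{-k/8}$. Since $M\le e^{k/16}$, the probability that some guess fits $16b$ indices is at most
\begin{equation}\label{eq:bad}
2^{kb}\big(Me^{-k/8}\big)^{16b}\le(2/e)^{kb}<1 .
\end{equation}
If no guess does, every rule within $\tau$ of $P$ needs at least $M/(16b)$ priors, and
\[
\log\frac M{16b}\ge\frac n{18b^2}-\log(32b)\ge\frac n{b^3}\ge n\,e^{-300\tau/\delta}.
\]

\textbf{Step 4.} (Averages of CPSs do not suffice). Given a CPS $R$, order the states at random by repeatedly drawing from $R(\cdot|Y)$, where $Y$ is the set of states not yet drawn. By the chain rule and induction on $|Y|$ for $Y\supseteq E$, the first state drawn from $E$ has law $R(\cdot|E)$. Every average of CPSs is therefore also generated by a random ordering.

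If such an average is within $\tau$ of $P$, then for some ordering the first state of $B_j$ lies in $D_j$ for at least $(\frac12+3\tau)M$ indices $j$. For a fixed ordering and random sets $D_j$, these $M$ events are independent, each with probability $\frac12$. So the probability that such an ordering exists is at most $n!\,e^{-18\tau^2M}$. For fixed $\delta$ and $\tau$, $M$ grows exponentially in $n$, so both this bound and \eqref{eq:bad} tend to zero. For large $n$, one choice of the sets $D_j$ has both required properties. \qed

\subsection{Proof of Theorem \ref{thm:pref}}

The vector $z=u\circ g-u\circ f$, restricted to $A$, ranges over $[-1,1]^A$. Since $\alpha/(1-\alpha)=\delta$, the axiom says that for all such $z$,
\[
\sum_{s\in A}z(s)P(s|A)\le0\quad\text{implies}\quad\sum_{s\in A}z(s)P(s|E)\le\delta .
\]
Taking $z=\mathbf 1_G-P(G|A)$ and its negative, for $G\subseteq A$, shows that $P$ is a $\delta$-CPS. Conversely, if $P$ is a $\delta$-CPS, then $\sum_{s\in A}|P(s|E)-P(s|A)P(A|E)|\le2\delta$, so the implication holds with $2\delta$ in place of $\delta$. Finally, \eqref{eq:util} is equivalent to $d(P,Q)\le\tau$. Both assertions now follow from Theorem~\ref{thm:main}. \qed

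\subsection{Proof of Theorem \ref{thm:general}}

Let $P$ be a $\delta$-CPS. Its restriction to a finite subalgebra $\B$ is a $\delta$-CPS on the atoms of $\B$. Let $Q_\B$ and $V_\B$ be given by Theorem~\ref{thm:main} and Proposition~\ref{prop:ent}. Fix an ultrafilter on the set of finite subalgebras that contains $\{\B:\B\supseteq\B_0\}$ for every finite subalgebra $\B_0$. Taking limits along it, define
\[
Q(A|E)=\lim Q_\B(A|E),\qquad r(A,E)=\lim\frac{V_\B(A)}{V_\B(E)}\in[0,\infty].
\]
Then $Q$ is a rule and $d(P,Q)\le C\delta$.

Say that $E$ comes no later than $F$ if $r(F,E)<\infty$. This relation is complete and transitive on $\Sigma$. Its equivalence classes will be the indices $k$. Choose an event $R_k$ in each class, and put
\[
V_k(A)=r(A,R_k),\qquad\M_k=\{V_k(Y)\,Q(\cdot|Y):\ Y\text{ is in class }k\}.
\]
The function $V_k$ is positive and finite on class $k$, and zero on later classes. Dividing \eqref{eq:env} by $V_\B(R_k)$ and taking limits gives $W_k\le V_k$. For $E$ in class $k$, equality holds and is attained by $Y=E$. Hence $k^*(E)$ is the class of $E$, and $(\M_k)$ represents $Q$. By the proof of Theorem~\ref{thm:ht}, each $V_\B$ satisfies \eqref{eq:add} with $\eta=C\delta$. So for disjoint $A,B$ and $k=k^*(A\cup B)$,
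\[
W_k(A)+W_k(B)\le V_k(A)+V_k(B)\le(1+C\delta)\,W_k(A\cup B).
\]

For the converse, let $G\subseteq F\subseteq E$ with $F\ne\varnothing$, and let $k=k^*(E)$. If $W_k(F)=0$, then $Q(G|E)=Q(F|E)=0$ and the chain rule holds exactly. Otherwise $k^*(F)=k$, and the proof of Theorem~\ref{thm:ht}(ii) applies to $W_k$. \qed

\end{document}
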